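\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\one{{\bf 1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\tv}{tv}
\newcommand{\claim}[1]{\vskip.3cm\noindent\emph{Claim #1:}}
\newcommand{\pclaim}[1]{\vskip.2cm\noindent\emph{Proof of Claim #1:}}

\begin{document}

\title{\bf From one cardinality constraint to many criteria:
approximate nonlinear optimization on independence systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S$ be an $n$-element independence system on which every single
cardinality constraint has additive integrality gap at most $\delta$, where
$\delta\geq1$ and all weights lie in $[-1,1]$. We show that the image of $S$
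under any $d$ linear criteria is within $O(d^3\delta\log 2n)$ of its convex
hull. The logarithm is needed, up to a factor $\log\log n$, already for $d=3$.
For fixed $d$, a linear-optimization oracle suffices to reach any point of the
hull within $O(\delta\sqrt{n/\log n})$ in polynomial time. This is optimal
already for $d=2$, for all $\delta$ between a constant and $\sqrt{n\log n}$.
In the same range, for two criteria that count disjoint classes of elements,
the least $r$ for which an $r$-best solution of the nonlinear problem can be
found in polynomial time has order $\delta n^{3/2}/\sqrt{\log n}$.
\end{abstract}

\section{Introduction}

Let $S\subseteq\{0,1\}^n$ be an {\em independence system}, that is, a nonempty
set closed under replacing ones by zeros. For a $d\times n$ matrix $W$, whose
rows are the {\em criteria}, and a function $f$ of $d$ variables, we study
\begin{equation}\label{problem}
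\min\{f(Wx)\ :\ x\in S\}\ .
\end{equation}
A {\em linear-optimization oracle} for $S$ returns a maximizer over $S$ of any
given linear function. A point $x^*\in S$ is {\em $r$-best} if $f$ takes at most
$r$ values smaller than $f(Wx^*)$ on the {\em image} $WS:=\{Wx:x\in S\}$.

Lee, Onn and Weismantel \cite{LOW1} proved that for $d=1$, with weights from a
fixed finite set of positive integers, this oracle gives an $r$-best solution
with constant $r$ in polynomial time. In \cite{LOW2} they proved that for $d=2$
an $\frac{1}{17}n$-best solution needs $2^{\Omega(\sqrt n)}$ queries, even when
the columns of $W$ are unit vectors. They asked whether some other natural
oracle makes the problem tractable in dimension two and above.

The oracle describes the polytope $\conv(WS)$, which is enough for concave $f$,
fixed $d$ and small integer weights \cite{BLOW}. Other objectives are sensitive
to the holes in $WS$. This raises two questions. Which systems have nearly
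convex images in every dimension? And when the images are nearly convex, how
well can their points be found? We measure the holes by
$$\gamma_d(S)\ :=\ \sup_{W\in[-1,1]^{d\times n}}\ \ \max_{y\in\conv(WS)}\ \
\min_{x\in S}\ \|Wx-y\|_\infty\ .$$

Both answers turn out to depend on a much simpler quantity. Put
$N:=\{1,\dots,n\}$ and $x(J):=\sum_{j\in J}x_j$. The {\em cardinality gap}
$\delta(S)$ is the largest value of
$$\max\{cx\,:\,x\in\conv(S),\ x(J)\leq b\}\ -\
\max\{cx\,:\,x\in S,\ x(J)\leq b\}$$
over $c\in[-1,1]^n$, $J\subseteq N$ and $b\in\Z_+$. It is the duality gap of one
constraint of the form ``at most $b$ red elements''. We call an oracle for the
second maximum a {\em cardinality oracle}. Taking the criteria $c$ and $\one_J$,
and deleting surplus elements of $J$, shows that
\begin{equation}\label{easy}
\delta(S)\ \leq\ 2\gamma_2(S)\ .
\end{equation}
Matroids have gap zero. Matchings and intersections of two matroids have bounded
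gap, by the patching argument of Berger, Bonifaci, Grandoni and Sch\"afer
\cite{BBGS}. The hard systems of \cite{LOW2} have gap of order $n$.

The passage from one constraint to several has so far been made class by class.
For matchings, Grandoni and Zenklusen \cite{GZ} handled two budgets, and
Grandoni, Ravi, Singh and Zenklusen \cite{GRSZ} obtained additive loss $O(d^2)$
for $d$ budgets. Chekuri, Vondr\'ak and Zenklusen \cite{CVZ} gave randomized
approximation schemes for matchings and matroid intersections. See
\cite{BLRT,BKV} for recent additive bounds for matroids and their intersections,
including bounds linear in $d$ that are reported in \cite{BKV}. These results
use alternating cycles or matroid structure, and for those classes the additive
bounds are better than ours. We know of no earlier result of this kind for
general independence systems.

Here we show that no such structure is needed. Let $\delta\geq\delta(S)$ be an
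integer with $1\leq\delta\leq n$. Theorem \ref{main} states that, for every
independence system and every $d$,
\begin{equation}\label{bound}
\gamma_d(S)\ =\ O\left(d^3\,\delta\,\log(2n/\delta)\right)\ .
\end{equation}
Together with (\ref{easy}) this characterizes the sequences of systems that obey
a discrete form of Lyapunov's convexity theorem: $\gamma_d=o(n)$ for every fixed
$d$ if and only if the cardinality gap is $o(n)$. It also follows that every
nonempty $T\subseteq\{0,1\}^n$, whether an independence system or not, satisfies
$\gamma_d(T)=O(d^3(\gamma_2(T)+1)\log 2n)$. So a large hole in any fixed
dimension forces a large hole in dimension two. By Theorem \ref{log}, the factor
$d^3\log n$ cannot be reduced below order $d\log n/\log\log n$.

With a cardinality oracle, the error (\ref{bound}) is attained in polynomial
time, even when $d$ is part of the input. This answers an approximate form of
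the question of \cite{LOW2} for systems of small gap. It does not solve
(\ref{problem}) exactly, and it gives nothing when the gap has order $n$.

With only a linear-optimization oracle and $d$ fixed, we attain error
$O(\delta\sqrt{n/k})$ deterministically in time $2^k$ times a polynomial, for
$\log n\leq k\leq n/\log^2n$. Theorem \ref{lower} shows that randomized
algorithms with $2^k$ queries cannot do better, for every $\delta$ between a
constant and $\sqrt{kn}$, already for the matrix $W$ used in \cite{LOW2}. For
that matrix and these parameters, the least $r$ for which an $r$-best solution
can be found with $2^{O(k)}$ queries has order $\delta n^{3/2}/\sqrt k$. In
particular, for fixed $d\geq2$, polynomially many queries give error $o(n)$ on
all systems of gap at most $\delta$ exactly when $\delta=o(\sqrt{n\log n})$.

Several ideas in the proofs have precedents. We move toward an integer point
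while nearly preserving a few linear functions, as in Lindenstrauss's proof of
Lyapunov's theorem \cite{Lin} and in discrepancy algorithms \cite{LM}. Local
linear-optimization oracles were used in convex minimization by Garber and Hazan
\cite{GH}. Our perturbation by signs is modeled on the random-field argument of
Imry and Ma \cite{IM}. The lower bound hides additional points behind a
symmetric system, as in \cite{LOW2}, and the factor $\sqrt{n/\log n}$ is
familiar from other oracle problems \cite{BGKKLS,SF}.

It remains open which power of $d$ is correct in (\ref{bound}), and whether the
factor $\log\log n$ in Theorem \ref{log} can be removed. Throughout, logarithms
are binary, and implied constants are absolute unless stated otherwise.

\section{One cardinality constraint controls every dimension}

\begin{theorem}\label{main}
Let $S\subseteq\{0,1\}^n$ be an independence system, and let
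$\delta\geq\delta(S)$ be an integer with $1\leq\delta\leq n$. Then
$\gamma_d(S)=O(d^3\delta\log(2n/\delta))$ for every $d$.

\vskip.2cm\noindent
More precisely, there is a deterministic algorithm which, given rational
$W\in[-1,1]^{d\times n}$, rational $y\in\conv(WS)$ and an integer
$1\leq k\leq n$, finds $Z\in S$ with
\begin{equation}\label{error}
\|WZ-y\|_\infty\ =\
O\left(d^3\delta\left(\sqrt{n/k}+\log(2n/\delta)\right)\right)\ .
\end{equation}
With a linear-optimization oracle, its running time is $2^k$ times a polynomial
in the input size. With a cardinality oracle, it is polynomial for every $k$,
including $k=n$. The algorithm need not know $\delta$.
\end{theorem}

\begin{proof}
The first statement is the case $k=n$ of the second, extended to real $W$ and
$y$ by continuity. Assume for now that $\delta$ is known, and put $P:=\conv(S)$.
We first find a feasible point between any two distant feasible points. We use
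this to optimize approximately over Hamming balls, and then use the balls to
move a fractional point toward $S$.

Fix $c\in[-1,1]^n$ and distinct $X,Y\in S$. Let $D$ be the set of coordinates
where they differ, $M:=|D|$, and $\sigma:=(cY-cX)/M\in[-1,1]$. For
$Z\in[0,1]^n$ put
$$t(Z):=\sum_{j\in D}|Z_j-X_j|\,,\qquad o(Z):=\sum_{j\notin D}|Z_j-X_j|\,,
\qquad s(Z):=\min\{t(Z),M-t(Z)\}\,,$$
$$h(Z)\ :=\ cZ-cX-\sigma t(Z)-7o(Z)\ .$$
The function $h$ is affine on the cube and vanishes at $X$ and $Y$. Its
coefficients have absolute value at most $2$ on $D$ and at most $8$ elsewhere.
For $0<\varepsilon\leq1$, call $Z\in S$ an {\em $\varepsilon$-split} of $X,Y$ if
$h(Z)>-\varepsilon s(Z)$.

Any $Z\in S$ is obtained from $X$ or from $Y$ by changing $s(Z)$ coordinates in
$D$ and $o(Z)$ coordinates outside $D$. Hence $h(Z)\leq2s(Z)-6o(Z)$, and so
every split satisfies
\begin{equation}\label{outside}
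0\ \leq\ o(Z)\ <\ s(Z)/2\ .
\end{equation}

\claim{1} Let $k'\leq M$ be a positive integer and suppose that
$\varepsilon:=400\delta/\sqrt{k'M}\leq1$. Then an $\varepsilon$-split can be
found with one call to a cardinality oracle, or in time $2^{k'}$ times a
polynomial with a linear-optimization oracle.

\pclaim{1} Note that $M\geq400\delta$. Let $J$ be the larger of the sets
$\{j:X_j>Y_j\}$ and $\{j:X_j<Y_j\}$, and let $b:=\lfloor|J|/2\rfloor$. The
segment $[X,Y]$ contains a point $x$ with $x(J)=b$ and $h(x)=0$. The function
$h(Z)+Z(J)$ has coefficients in $[-8,8]$. So its maximizer $Z^*$ over
$\{Z\in S:Z(J)\leq b\}$ satisfies
$$h(Z^*)\ \geq\ b-Z^*(J)-8\delta\ \geq\ -8\delta\ .$$
If $h(Z^*)>0$ then $Z^*$ is a split. Otherwise $b-8\delta\leq Z^*(J)\leq b$, so
$Z^*$ has at least $b-8\delta$ ones and at least $b$ zeros in $J$. Thus
$$s(Z^*)\ \geq\ M/4-1/2-8\delta\ \geq\ M/8\ .$$
Then $\varepsilon s(Z^*)\geq50\delta$, and again $Z^*$ is a split. This settles
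the case of a cardinality oracle.

With a linear-optimization oracle we use only the existence of $Z^*$. For
$g\in\{-1,1\}^D$ define the affine function
$$G_g(Z)\ :=\ \sum_{j\in D}g_j\left(|Z_j-X_j|-t(Z)/M\right)\ .$$
For $Z\in S$ we have $|G_g(Z)|\leq2t(Z)(M-t(Z))/M\leq2s(Z)$. Fix a rational
$\varepsilon'\in[0.9\varepsilon,\varepsilon]$. Then every $Z\in S$ at which
$h+\frac12\varepsilon'G_g$ is positive is an $\varepsilon$-split.

Partition $D$ into $k'$ blocks, each of size at least $M/(2k')$. Take a
polynomial-size sample space of uniform $4$-wise independent sign vectors on $D$
\cite{ABI}. Let $\mathcal G$ consist of all vectors obtained from these by
reversing the signs on any collection of blocks. We maximize
$h+\frac12\varepsilon'G_g$ over $S$ for every $g\in\mathcal G$, and must show
that some maximum is positive.

If $h(Z^*)>0$, this holds because $\mathcal G=-\mathcal G$. Otherwise the numbers
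$v_j:=|Z^*_j-X_j|-t(Z^*)/M$ satisfy $|v_j|\geq s(Z^*)/M\geq1/8$ for $j\in D$.
For a block $B$ and a random $g$ from the sample space, the sum
$\xi:=\sum_{j\in B}g_jv_j$ has $\E\xi^2\geq|B|/64$ and
$\E\xi^4\leq3(\E\xi^2)^2$. H\"older's inequality gives
$\E|\xi|\geq(\E\xi^2)^{3/2}/(\E\xi^4)^{1/2}\geq\sqrt{|B|/192}$. Summing over
the blocks and choosing their signs, we obtain $g\in\mathcal G$ with
$G_g(Z^*)\geq\sqrt{k'M/384}\geq\sqrt{k'M}/20$. For this $g$,
$$h(Z^*)+\tfrac12\varepsilon'G_g(Z^*)\ \geq\ -8\delta+9\delta\ >\ 0\ ,$$
which proves the claim.

\claim{2} Let $c\in[-1,1]^n$, $A\in S$ and $R\geq1$. Let $z$ be given as a convex
combination of points of $S$, with $\|z-A\|_1\leq R$. Using Claim 1 at most $n$
times, with $k'\leq k$, we can find $Z\in S$ with
$$\|Z-A\|_1\ \leq\ 8R\qquad\mbox{and}\qquad
cZ\ \geq\ cz-4000\,\delta\left(1+\sqrt{R/k}\right)\ .$$

\pclaim{2} Put $k':=\min\{k,\lceil R\rceil\}$ and $\alpha:=400\delta/\sqrt{k'}$.
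It suffices to lose at most $10\alpha\sqrt R$ against $cz$. If $R\leq\alpha^2$
then $Z:=A$ loses at most $R\leq\alpha\sqrt R$. So assume $R>\alpha^2$.

The function $\|x-A\|_1$ is affine on the cube. Maximize $cx$ over the convex
combinations $x$ of the given points that satisfy $\|x-A\|_1\leq R$. A basic
optimal solution has the form $(1-\theta)X+\theta Y$ with $X,Y\in S$, where $X$
is at least as close to $A$ as $Y$ is. Then $\|X-A\|_1\leq R$ and
$\theta\|Y-A\|_1\leq R$. If $X=Y$ we are done. Otherwise, with $M$ and $\sigma$
as above, put
$$\ell\ :=\ \theta M\ \leq\ 2R\,,\qquad
\varphi\ :=\ cX+\ell\sigma\ \geq\ cz\ .$$
We now update $X,Y,\ell$, keeping $0\leq\ell\leq\min\{2R,M\}$. The numbers
$M,\sigma,\varphi$ are always computed from the current $X,Y,\ell$, and primes
denote their values after an update.

While $M>4R$, find an $\varepsilon$-split $Z$ of $X,Y$ with
$\varepsilon=\alpha/\sqrt M\leq1$. Write $t,o,s$ for $t(Z),o(Z),s(Z)$, and put
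$e:=cZ-cX-\sigma t$. By the definition of a split, $e>7o-\varepsilon s$.

If $t\leq\ell$, replace $X$ by $Z$ and $\ell$ by $\ell-t$. Then $M'=M-t+o<M$ by
(\ref{outside}), and $\sigma'=\sigma-(\sigma o+e)/M'$. The ratio
$\lambda:=\ell'/M'$ is at most $\ell/M\leq1/2$, so
$$\varphi'-\varphi\ =\ (1-\lambda)e-\lambda\sigma o\ \geq\ -\varepsilon s
\ \geq\ -\frac{\alpha t}{2\sqrt R}\ .$$
The values of $t$ in steps of this kind add up to at most $2R$. So these steps
lose at most $\alpha\sqrt R$ in total, and they move $X$ by a total distance
$\sum(t+o)\leq3R$.

If $t>\ell$, replace $Y$ by $Z$. Then $M'=t+o>\ell$ and
$\sigma'=(\sigma t+e)/M'\geq\sigma-\varepsilon s/M'$. We have $s\leq M'$, and
$M-M'\geq s-o>s/2$ by (\ref{outside}). Therefore
$sM/M'=s+(s/M')(M-M')\leq3(M-M')$, and
$$\varphi-\varphi'\ \leq\ 2R\,\varepsilon s/M'\ \leq\
6R\alpha\,(M-M')M^{-3/2}\ .$$
Every step except the last has $M'>4R$, and the intervals $(M',M]$ are disjoint.
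So the steps of this kind lose in total at most
$$6R\alpha\left(\int_{4R}^\infty u^{-3/2}\,du+(4R)^{-1/2}\right)
\ =\ 9\alpha\sqrt R\ .$$

The positive integer $M$ decreases in every step. When the process stops, $X$ is
within $4R$ of $A$, and $Y$ is within $8R$ of $A$. Also $\varphi$ is a convex
combination of $cX$ and $cY$. So the better of $X,Y$ proves the claim.

\vskip.3cm
We measure the distance of $x\in P$ from integrality by
$V(x):=\sum_jx_j(1-x_j)$. For every $u$,
\begin{equation}\label{taylor}
V(x+u)\ =\ V(x)+(\one-2x)u-\|u\|_2^2\ .
\end{equation}
Put $p:=d+3$ and $\eta(R):=4001\,\delta(1+\sqrt{R/k})$.

\claim{3} Let $x$ be given as a convex combination of at most $p$ points of $S$.
Put $V:=V(x)$, $R:=V/(128p)$ and $\eta:=\eta(R)$, and suppose that
$V\geq2^{16}p^3\eta$. Using Claim 2 polynomially many times, we can find
$x'\in P$, as a convex combination of points of $S$, with
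$$\|W(x'-x)\|_\infty\ \leq\ \frac\eta p\,,\qquad
V(x')\ \leq\ V+\frac\eta p-\frac{V}{2^{14}p^4}\ .$$

\pclaim{3} The hypothesis gives $R\geq2\eta\geq1$. Let $A\in S$ have weight at
least $1/p$ in the combination. Since $\|x-A\|_1\geq V$, the number
$\tau:=R/\|x-A\|_1$ is at most $1/(128p)$. The point $z:=A+\tau(x-A)$ satisfies
\begin{equation}\label{short}
\|z-A\|_1\ =\ R\,,\qquad \|z-A\|_2^2\ \leq\ \tau R\ \leq\ \frac{R}{128p}\ .
\end{equation}

Let $H$ consist of the rows of $W$ and the two rows $\one-2x$ and $\one-2A$. For
every convex combination $c$ of the rows of $H$ and $-H$, Claim 2 gives $Z\in S$
with $\|Z-A\|_1\leq8R$ and $c(Z-z)\geq-(\eta-1)$. By the minimax theorem, some
convex combination $z'$ of such points satisfies
\begin{equation}\label{rows}
\|H(z'-z)\|_\infty\ \leq\ \eta\ .
\end{equation}
We have left a slack of $1$, and all entries of $H(Z-z)$ lie in $[-n,n]$. So the
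multiplicative weights method \cite{AHK} finds such a $z'$ with $O(n^2\log p)$
uses of Claim 2. By Carath\'eodory's theorem, applied to $Hz'\in\R^{d+2}$, we
may assume that $z'=\sum_i\mu_iZ^i$ has at most $p$ terms.

Put $s_i:=\|Z^i-A\|_1\leq8R$. On the cube we have $\|u-A\|_1=(\one-2A)(u-A)$, so
(\ref{rows}) gives $\sum_i\mu_is_i\geq R-\eta\geq R/2$. The vectors $Z^i-A$ lie
in a common orthant, and so their inner products are nonnegative. By the
Cauchy--Schwarz inequality,
$$\|z'-A\|_2^2\ \geq\ \sum_i\mu_i^2s_i\ \geq\
\frac{(\sum_i\mu_is_i)^2}{\sum_is_i}\ \geq\ \frac{R}{32p}\ .$$
Comparison with (\ref{short}) gives $\|z'-z\|_2^2\geq R/(128p)=V/(2^{14}p^2)$.

Now let
$$x'\ :=\ x+\frac1p(z'-z)\ =\
\left(1-\frac\tau p\right)x-\frac{1-\tau}{p}A+\frac1pz'\ .$$
As $A$ has weight at least $1/p$ in $x$, this is a convex combination of points
of $S$. The two inequalities of the claim follow from (\ref{taylor}) and
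(\ref{rows}).

\vskip.4cm
We can now describe the algorithm. By the equivalence of optimization and
separation \cite{GLS}, we find in polynomial time $x\in P$ with $Wx=y$, written
as a convex combination of points of $S$. We apply Claim 3 for as long as
$V\geq2^{16}p^3\eta$.

At the start, and after each application, we simplify the current point $x$ as
follows. Using Carath\'eodory's theorem, replace it by a combination of at most
$d+2$ points that has the same values under $W$ and under the linear function
$\one-2x$. By (\ref{taylor}) this does not increase $V$. Then round the weights
to multiples of $1/(np^2)$, keeping their sum. This keeps the encoding length
polynomial. It moves the point by at most $1/p$ in $\ell_1$, and so changes $V$
and each criterion by at most $1/p$.

Each round therefore changes $Wx$ by at most $2\eta/p$ and multiplies $V$ by at
most $1-2^{-15}p^{-4}$. Initially $V\leq n$, and $V\geq\delta$ at the start of
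every round. So there are $O(p^4\log(2n/\delta))$ rounds, and the sum of
$\sqrt V$ over all rounds is $O(p^4\sqrt n)$. The total change of $Wx$ is thus
within the bound (\ref{error}).

At the end, $V(x)<2^{16}p^3\eta(n)$. The weighted average of $\|Z-x\|_1$ over the
points $Z$ of the final combination equals $2V(x)$. So the nearest of these
points satisfies (\ref{error}).

The inequality $\delta\geq\delta(S)$ was used only to guarantee that Claim 1
succeeds. If $\delta$ is unknown, we try $\delta=1,\dots,n$, abandon a run as
soon as it fails to find a split, and return the best output.
\end{proof}

For problem (\ref{problem}) we obtain the following. A comparison oracle for $f$
decides whether $f(y)\leq f(y')$.

\begin{corollary}\label{nonlinear}
Fix $d$, and let $S,\delta,k$ be as in Theorem \ref{main}. Let
$W\in\{-1,0,1\}^{d\times n}$, let $f$ be given by a comparison oracle, and let
$\Delta$ be the bound in (\ref{error}), rounded up. Within the running times of
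Theorem \ref{main}, with polynomials depending on $d$, we can find:
\begin{enumerate}
\item a point of $S$ whose value is within $\Delta$ of the optimum of
(\ref{problem}), if $f$ is $1$-Lipschitz in the maximum norm;
\item a $d\Delta(n+1)^{d-1}$-best solution, for arbitrary $f$, if every column
of $W$ is a standard unit vector.
\end{enumerate}
\end{corollary}

\begin{proof}
Run the algorithm on each of the at most $(2n+1)^d$ integer points of
$\conv(WS)$. The best output proves the first part.

In the second part, deleting elements from an output $Z$ realizes every integer
point $0\leq y\leq WZ$. Return the best point realized in this way. A point
$y\in WS$ is realized whenever $y+\Delta\one\in\conv(WS)$. By convexity this
fails for at most $\Delta$ points of $WS$ on each line parallel to $\one$, and at
most $d(n+1)^{d-1}$ such lines meet $\{0,\dots,n\}^d$.
\end{proof}

Next let $T\subseteq\{0,1\}^n$ be any nonempty set, with $\gamma_d(T)$ defined as
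before. Let $\beta_d(T)$ be the least $\beta$ such that, for all
$W\in[-1,1]^{d\times n}$ and $x\in\conv(T)$, some $Z\in T$ has
$WZ\geq Wx-\beta\one$. Clearly $\beta_d(T)\leq\gamma_d(T)\leq\beta_{2d}(T)$.
Associate with $T$ the independence system
$$\widehat T\ :=\ \left\{u\in\{0,1\}^{2n}\ :\ u\leq(Z,\one-Z)
\ \mbox{for some}\ Z\in T\right\}\ .$$

\begin{lemma}\label{double}
We have $\beta_d(T)\leq\gamma_d(\widehat T)$ and
$\gamma_2(\widehat T)\leq4\beta_2(T)+6$.
\end{lemma}

\begin{proof}
Given criteria $W$ on $T$, give coordinates $j$ and $n+j$ the weights
$(1+W_{ij})/2$ and $(1-W_{ij})/2$ in criterion $i$. These weights are
nonnegative, and they map $(x,\one-x)$ to $Wx$ plus a constant vector. This gives
the first inequality.

For the second, note that any point of a face of the cube can be rounded to a
vertex of that face while changing two given criteria by at most $2$. Indeed, a
vertex of the corresponding fiber has at most two fractional coordinates.

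Let $W$ be two criteria on $\widehat T$, and let $u\in\conv(\widehat T)$. There
are $x\in\conv(T)$ and a diagonal matrix $K$ with entries in $[0,1]$ such that
$u=K(x,\one-x)$. The affine map $Z\mapsto WK(Z,\one-Z)$ has coefficients in
$[-2,2]$. So some $Z\in T$ has $WK(Z,\one-Z)\geq Wu-2\beta_2(T)\one$. Rounding
$K(Z,\one-Z)$ in the face below $(Z,\one-Z)$ shows that
$\beta:=\beta_2(\widehat T)\leq2\beta_2(T)+2$.

Any point of $\conv(W\widehat T)$ has the form $\lambda y$, where
$0\leq\lambda\leq1$ and $y$ is on the boundary of this set in $\R^2$. Let $a$ be
an outer unit normal at $y$, and let $b$ be a unit vector orthogonal to $a$. The
two criteria $\frac12(a\pm b)W$ have entries in $[-1,1]$. So there is
$Z\in\widehat T$ for which $v:=WZ-y$ satisfies $av-|bv|\geq-2\beta$. Since
$av\leq0$, we get $\|v\|_2\leq2\beta$. Rounding $\lambda Z$ in the face below $Z$
gives a point of $\widehat T$ whose image is within $2\beta+2$ of $\lambda y$.
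\end{proof}

\begin{corollary}
Every nonempty $T\subseteq\{0,1\}^n$ satisfies
$\gamma_d(T)=O(d^3(\gamma_2(T)+1)\log2n)$ for all $d$.
\end{corollary}

\begin{proof}
By Lemma \ref{double} and (\ref{easy}),
$\gamma_d(T)\leq\gamma_{2d}(\widehat T)$ and
$\delta(\widehat T)\leq8\gamma_2(T)+12$. Apply Theorem \ref{main} to
$\widehat T$.
\end{proof}

\section{A linear-optimization oracle cannot do better}

Both of our constructions use a theorem of Stromquist and Woodall \cite{SW}.
Given $q$ finite nonatomic measures on an interval and $\lambda\in[0,1]$, there
is a union of at most $q$ intervals that carries exactly a fraction $\lambda$ of
each measure.

Let $Q$ be a finite alphabet. Call a function on words $w\in Q^n$ a {\em local
statistic} if it is a sum of $n$ terms, where term $j$ lies in $[-2,2]$ and
depends only on $w_j$ and, for $j<n$, on $w_{j+1}$.

\begin{lemma}\label{words}
There is an absolute constant $C$ with the following property. For any $p\leq6$
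local statistics $F_1,\dots,F_p$ and any random word $w$, some word $w^*$
satisfies $|F_i(w^*)-\E F_i(w)|\leq C$ for all $i$.
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem we may assume that $w$ takes at most $p+1$ values.
Merging these two at a time, it is enough to treat two words $w',w''$ with
probabilities $1-\lambda,\lambda$. For each $i$, define a signed measure on
$[0,n]$ by spreading uniformly over $(j-1,j]$ the $j$-th term of $F_i(w'')$
minus the $j$-th term of $F_i(w')$. Apply the Stromquist--Woodall theorem to the
positive and negative parts. This gives a union $I$ of at most $2p$ intervals
whose $i$-th measure is $\lambda(F_i(w'')-F_i(w'))$.

Put $w^*_j:=w''_j$ if $j-\frac12\in I$, and $w^*_j:=w'_j$ otherwise. Except for
$O(p)$ indices near the endpoints of $I$, the $j$-th term of $F_i(w^*)$ is the
$j$-th term of $F_i(w')$ plus the $i$-th measure of $I\cap(j-1,j]$. Summing over
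$j$ proves the lemma.
\end{proof}

\begin{theorem}\label{lower}
There are absolute constants $c_0,c_1,\delta_0>0$ for which the following holds.
Let $n=2m$, $\log n\leq k\leq c_0n$ and $\delta_0\leq\delta\leq\sqrt{kn}$.
Partition $N$ into sets $N_1,N_2$ of size $m$, and let $Wx:=(x(N_1),x(N_2))$.
Put $y^*:=(m/2,m/2)$, $\rho:=c_1\delta/\sqrt{kn}$, and
$$f(y_1,y_2)\ :=\ \left\{\begin{array}{ll}
-y_1-(n+1)y_2 & \mbox{if}\ \ y_1+y_2+\rho\min\{y_1,y_2\}>m\ ,\\
0 & \mbox{otherwise}\ .\end{array}\right.$$
For every randomized algorithm making at most $2^k$ queries, there are an
independence system $S\subseteq\{0,1\}^n$ with $\delta(S)\leq\delta$ and
$y^*\in\conv(WS)$, and a linear-optimization oracle for $S$, such that with
probability at least $1-2^{-k}$ the output is neither
\begin{enumerate}
\item a point $Z\in S$ with $\|WZ-y^*\|_\infty\leq c_0\delta\sqrt{n/k}$, nor
\item an $r$-best solution of (\ref{problem}) with
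$r\leq c_0\delta n^{3/2}/\sqrt k$.
\end{enumerate}
\end{theorem}

\begin{proof}
The construction makes sense for any $0<\rho\leq1$ and any penalty $\omega\geq1$.
For $i=1,2$ let $a^i_j:=1$ if $j\in N_i$, and $a^i_j:=1+\rho$ otherwise. Let
$$S^*\ :=\ \{x\in\{0,1\}^n\ :\ a^1x\leq m\ \ \mbox{or}\ \ a^2x\leq m\}\ .$$
Its image contains $(0,0)$, $(m,0)$ and $(0,m)$, and $f$ vanishes on this image.

We enlarge $S^*$ by letting the two constraints alternate along a hidden
ordering $\pi$ of $N$. For a labeling $\chi:N\to\{1,2\}$, let $\cut(\chi)$ count
the pairs of $\pi$-consecutive elements with different labels, and put
$$e_i(x,\chi)\ :=\ \sum_{j\,:\,\chi(j)=i}\left(a^i_jx_j-\tfrac12\right)\ .$$
Let $S_\pi$ be the set of $x\in\{0,1\}^n$ for which some $\chi$ satisfies
\begin{equation}\label{feasible}
e_1\leq0\,,\qquad e_2\leq0\,,\qquad e_1+e_2+\omega\cut(\chi)\leq0\ .
\end{equation}
This is an independence system, and the two constant labelings give exactly
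$S^*$.

\claim{1} There is an absolute constant $C_1\geq1$ such that
$\gamma_2(S_\pi)\leq C_1\omega$.

\pclaim{1} A point of $\conv(S_\pi)$ is the mean of $x$ for a random pair
$(x,\chi)$ satisfying (\ref{feasible}). Read the pair as a word in the order
$\pi$, and apply Lemma \ref{words} to the two given criteria, $e_1$, $e_2$ and
$\cut$. We obtain a pair whose criteria are within $C$ of the target, with
$e_1,e_2\leq C$ and $e_1+e_2+\omega\cut(\chi)\leq(2+\omega)C$. Deleting an
element labeled $i$ from $x$ decreases $e_i$ by at least $1$, and $e_i\leq0$ when
no such element is left. So after $O(\omega)$ deletions we either satisfy
(\ref{feasible}) or reach $0\in S_\pi$. This proves the claim.

\vskip.3cm
Now fix $\omega:=\delta/(2C_1)$, $c_1:=1/(64C_1)$ and $\delta_0:=16C_1$. Then
$\omega\geq8$ and $\rho=\omega/(32\sqrt{kn})\leq1$. By (\ref{easy}),
$\delta(S_\pi)\leq\delta$ for every $\pi$.

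\claim{2} Fix $c\in\R^n$ and choose $\pi$ uniformly at random. With probability
at least $1-2ne^{-8k}$, the maximum of $cx$ over $S_\pi$ equals
$c^*:=\max\{cx:x\in S^*\}$.

\pclaim{2} For $\mu\geq0$ put
$$L_i(\mu)\ :=\ \mu m+\sum_j\max\{0,c_j-\mu a^i_j\}\ ,$$
and let $\mu_i$ minimize this convex function. By duality, $L_i(\mu_i)$ is the
maximum of $cx$ over $\{x\in[0,1]^n:a^ix\leq m\}$. A basic optimal solution has
at most one fractional coordinate $j$, and there $c_j=\mu_ia^i_j$. Hence
$L_i(\mu_i)\leq c^*+2\mu_i$.

By symmetry assume $\mu_1\leq\mu_2$. Put $\mu:=\mu_1$ and
$\nu:=\min\{\mu_2,(1+\rho)\mu\}$. We show that
\begin{equation}\label{duals}
L_1(\mu)\ \leq\ c^*+4\mu\,,\qquad L_2(\nu)\ \leq\ c^*+4\mu\ .
\end{equation}
Only the second inequality with $\nu=(1+\rho)\mu<\mu_2$ needs an argument. In
this case $B:=\{j:c_j>\nu a^2_j\}$ is contained in $B':=\{j:c_j>\mu a^1_j\}$. The
right derivative of $L_1$ at $\mu$ is $m-a^1(B')\geq0$, so $\one_B\in S^*$. The
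right derivative of $L_2$ at $\nu$ is $m-a^2(B)\leq0$. Therefore
$L_2(\nu)=c(B)+\nu(m-a^2(B))\leq c^*$, which proves (\ref{duals}).

Write $L_1(\mu)=\sum_j\phi_1(j)$ and $L_2(\nu)=\sum_j\phi_2(j)$, where
$$\phi_1(j):=\tfrac\mu2+\max\{0,c_j-\mu a^1_j\}\,,\qquad
\phi_2(j):=\tfrac\nu2+\max\{0,c_j-\nu a^2_j\}\ .$$
Both $\mu a^1_j$ and $\nu a^2_j$ lie in $[\mu,(1+\rho)^2\mu]$, so
$|\phi_2(j)-\phi_1(j)|\leq4\rho\mu$. Let $\xi_j$ be $\phi_2(j)-\phi_1(j)$ minus
its average over $N$. If $\mu=0$, all $\xi_j$ vanish. Otherwise apply
Hoeffding's inequality for sampling without replacement \cite{Hoe}. The
probability that the sum of the $\xi_j$ over some initial segment of $\pi$
exceeds $\mu\omega/2$ in absolute value is at most
$$2n\exp\left(-\frac{2(\mu\omega/2)^2}{n(8\rho\mu)^2}\right)\ =\ 2ne^{-8k}\ .$$

Suppose that no initial segment has such a sum, and let $(x,\chi)$ satisfy
(\ref{feasible}) with $\cut(\chi)\geq1$. Since $e_2\leq0$ and $\nu\geq\mu$,
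$$cx\ \leq\ \sum_j\phi_{\chi(j)}(j)+\mu e_1+\nu e_2\ \leq\
\sum_j\phi_{\chi(j)}(j)-\mu\omega\cut(\chi)\ .$$
The last sum is a convex combination of $L_1(\mu)$ and $L_2(\nu)$, plus
$\sum_{\chi(j)=2}\xi_j$. The latter is a signed sum of $\cut(\chi)$ sums over
initial segments. By (\ref{duals}) and $\omega\geq8$,
$$cx\ \leq\ c^*+4\mu-\tfrac12\mu\omega\cut(\chi)\ \leq\ c^*\ ,$$
and the claim follows.

\vskip.4cm
Fix an oracle for $S^*$. Let the oracle for $S_\pi$ give the same answer whenever
that answer is optimal over $S_\pi$. Fix the random choices of the algorithm and
run it on $S^*$. This produces at most $2^k$ queries and an output
$Z\in\{0,1\}^n$, none of which depends on $\pi$. Apply Claim 2 to these queries
and to $c=Z$. As $n\leq2^k$, the total failure probability is at most
$(2^k+1)2ne^{-8k}\leq2^{-k}$.

If no failure occurs, the run on $S_\pi$ is identical to the run on $S^*$.
Moreover, if $Z\in S_\pi$, then the case $c=Z$ shows that some point of $S^*$
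dominates $Z$, so $Z\in S^*$. By averaging there is a fixed $\pi$ such that, with
probability at least $1-2^{-k}$, the output on $S:=S_\pi$ is infeasible or lies
in $S^*$.

It remains to show that every $Z\in S^*$ fails both requirements. One coordinate
of $WZ$ is at most $m/(2+\rho)$, so
$$\|WZ-y^*\|_\infty\ \geq\ \rho m/6\ =\ \tfrac1{12}c_1\delta\sqrt{n/k}\ .$$
Next, consider the integer points $y$ with
$$y_1,y_2\ \geq\ m/4\,,\qquad m-\rho m/4\ <\ y_1+y_2\ \leq\ m-\delta\ .$$
For each of them, $y+\frac\delta2\one\in\conv(WS^*)$. By Claim 1 some $x\in S$
has $Wx\geq y$, and so $y\in WS$. The function $f$ takes distinct negative values
at these points, while $f(WZ)=0$. If $c_0$ is small enough, then $k\leq c_0n$
gives $\rho m\geq8\delta$, and the number of these points is
$\Omega(\rho m^2)=\Omega(\delta n^{3/2}/\sqrt k)$. Decreasing $c_0$ if necessary
completes the proof.
\end{proof}

\section{The logarithmic loss is nearly unavoidable}

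\begin{theorem}\label{log}
For every $d\geq3$ and infinitely many $n$, there is an independence system
$S\subseteq\{0,1\}^n$ with $\gamma_2(S)=O(1)$, and hence $\delta(S)=O(1)$, but
$$\gamma_d(S)\ =\ \Omega\left(\frac{d\log n}{\log\log n}\right)\ .$$
\end{theorem}

\begin{proof}
Let $L$ be large in terms of $d$, and put $m:=4^L-1$. The Hilbert path
\cite{Hil} lists the points of $\{0,\dots,2^L-1\}^2$ as
$g_0=(0,0),g_1,\dots,g_m$ so that consecutive points are adjacent and, for every
$i\leq L$, each index range $[a4^i,(a+1)4^i)$ fills an axis-parallel square with
$2^i$ points on a side. Let $U$ be the $2\times m$ matrix with columns
$g_j-g_{j-1}$.

We need two facts about intervals $I\subseteq\{1,\dots,m\}$. First,
\begin{equation}\label{holder}
\|U\one_I\|_\infty\ \leq\ 4\sqrt{|I|}\ ,
\end{equation}
since for $4^{i-1}<|I|\leq4^i$ the corresponding subpath meets at most two
consecutive squares of level $i$. Second, if $|I|\geq8$, then $I$ contains
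adjacent intervals $I_1,I_2$ with
\begin{equation}\label{fat}
\|U(b_1\one_{I_1}+b_2\one_{I_2})\|_\infty\ \geq\
\tfrac1{12}\sqrt{|I|}\,\|b\|_\infty\qquad\mbox{for all}\ b\in\R^2\ .
\end{equation}
Indeed, if $2\cdot4^i\leq|I|<8\cdot4^i$, the subpath fills a square of side
length $2^i-1\geq\sqrt{|I|}/6$. Let $I_1,I_2$ be the intervals between its visits
to three corners of that square. Then $U\one_{I_1},U\one_{I_2}$ are $2^i-1$ times
the columns of a unimodular matrix with entries in $\{0,\pm1\}$, which gives
(\ref{fat}).

Let $y$ be the center of the grid. For $x\in[0,1]^m$ and $t\geq0$ put
$$D(x):=\|Ux-y\|_\infty\,,\qquad \tv(x):=\sum_{j<m}|x_{j+1}-x_j|\,,\qquad
\psi(t):=\frac{\max\{0,L-\log(1+t)\}}{\log L}\ .$$
The function $\psi$ is convex, nonincreasing, $2$-Lipschitz, and at most $L$.
Writing $|z|$ for the sum of the coordinates of $z$, define
$$T\ :=\ \left\{(X,z)\in\{0,1\}^m\times\{0,1\}^m\ :\
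|z|\geq\max\{\tv(X),\psi(D(X))\}\right\}\ .$$
Thus $z$ pays a toll that grows as $UX$ approaches the center. We show that two
criteria cannot force a substantial increase of this toll, while three can.

\vskip.3cm\noindent\emph{Claim:} $\beta_2(T)=O(1)$.

\vskip.2cm\noindent\emph{Proof of Claim:} Fix two criteria. Every point of
$\conv(T)$ is dominated in both of them by a point whose image is on the boundary
of the image polygon. So it is enough to treat points
$$(x,\zeta)\ =\ (1-\lambda)(X,z)+\lambda(X',z')\,,\qquad
(X,z),(X',z')\in T\,,\quad 0<\lambda\leq\tfrac12\ .$$
Put $\kappa:=|\zeta|$ and $\bar D:=(1-\lambda)D(X)+\lambda D(X')$. By convexity,
$\kappa\geq\tv(x)$ and $\kappa\geq\psi(\bar D)$. We first find $x'\in[0,1]^m$
such that replacing $x$ by $x'$ decreases neither criterion, and
\begin{equation}\label{toll}
\max\{\tv(x'),\psi(D(x'))\}\ \leq\ \kappa+O(1)\ .
\end{equation}

If $\kappa\geq L$, take $x':=x$. Otherwise call a maximal interval on which
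$X'-X$ is constant and nonzero a {\em block}, and call it {\em long} if it has at
least $8$ elements. The number $B$ of blocks is at most $\tv(X)+\tv(X')+1$, so
$\lambda B\leq\kappa+1\leq2L$. Let $\Lambda$ be the sum of $\lambda\sqrt{|I|}$
over the long blocks $I$. By (\ref{holder}),
\begin{equation}\label{average}
\bar D\ \leq\ D(x)+2\lambda\|U(X'-X)\|_\infty\ \leq\ D(x)+8\Lambda+28L\ .
\end{equation}

Two homogeneous weak linear inequalities in $\R^2$ always have a common nonzero
solution. So for each long block $I$ there is
$\xi_I=b_1\one_{I_1}+b_2\one_{I_2}$ with $\|b\|_\infty=\lambda/L$ on which both
criteria are nonnegative. Group the long blocks by the quadrant that contains
$U\xi_I$. By (\ref{fat}), the sum $\xi$ of the $\xi_I$ over one of the four
groups has $\|U\xi\|_1\geq\Lambda/(48L)$.

On every block $x$ equals $\lambda$ or $1-\lambda$, so $x+\xi\in[0,1]^m$. Also
$\tv(x+\xi)\leq\kappa+4\lambda B/L\leq\kappa+8$. Let $x'$ be whichever of $x$ and
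$x+\xi$ has the larger value of $D$. Then $D(x')\geq D(x)$ and
$D(x')\geq\Lambda/(192L)$. By (\ref{average}), $1+\bar D=O(L)(1+D(x'))$. Hence
$\psi(D(x'))\leq\psi(\bar D)+O(1)$, which proves (\ref{toll}).

Round all coordinates of $(x',\zeta)$ with one uniform random threshold in
$[0,1]$. The result has mean $(x',\zeta)$, and the expected value of $\tv$ on its
first half is $\tv(x')$. Read it as a word of length $m$ over $\{0,1\}^2$, and
apply Lemma \ref{words} to the two criteria, the two rows of $U$, $\tv$ and
$|z|$. We obtain an integer point that loses $O(1)$ in both criteria and, by
(\ref{toll}), violates the inequality defining $T$ by $O(1)$. The right-hand side
of that inequality is at most $m$, so adding $O(1)$ ones to $z$ gives a point of
$T$. This proves the claim.

\vskip.4cm
Let $s:=\lfloor(d-1)/2\rfloor$, let $T^s$ be the product of $s$ copies of $T$,
and let $S:=\widehat{T^s}$, so that $n=4sm$. By the Shapley--Folkman lemma
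\cite{Sta}, a point in the convex hull of a sum of planar sets is a sum of points
of their convex hulls, all but two of which lie in the sets themselves. Hence
$\beta_2(T^s)\leq2\beta_2(T)$, and $\gamma_2(S)=O(1)$ by Lemma \ref{double}.

By the same lemma, it remains to bound $\Delta:=\beta_d(T^s)$ from below. Let $X$
be the indicator of the initial interval for which $UX$ is the corner opposite to
$(0,0)$, and let $z$ be a unit vector. Then $(0,z)$ and $(X,z)$ lie in $T$, and
their midpoint has $Ux=y$ and $|z|=1$. Take this midpoint in every copy.

For a point $((X^1,z^1),\dots,(X^s,z^s))$ of $T^s$, let $v\in\R^{2s}$ list the
coordinates of the vectors $UX^i-y$, and put $u:=\sum_i|z^i|-s\geq-s$. The
$2s+1\leq d$ affine functions
$$v_1-u\,,\ \dots\,,\ v_{2s}-u\,,\qquad -(v_1+\dots+v_{2s})-u$$
have coefficients in $[-1,1]$ and vanish at the chosen fractional point. So all
of them are at least $-\Delta$ at some point of $T^s$. Adding these inequalities
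gives $u\leq\Delta$. They also give $v_j\geq-(\Delta+s)$ for all $j$ and
$\sum_jv_j\leq\Delta+s$, so that $\|v\|_\infty\leq2s(\Delta+s)$. By the
definition of $T$,
$$s\,\psi\left(2s(\Delta+s)\right)\ \leq\ u+s\ \leq\ \Delta+s\ .$$
If $\Delta\leq sL$ and $L$ is large, the left-hand side is at least
$sL/(2\log L)$. So in all cases $\Delta=\Omega(sL/\log L)$. Since
$\log n=\Theta(L)$ and $s=\Theta(d)$, the theorem follows.
\end{proof}

\end{document}
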